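# Optimal parameter cycles for the block product iteration for saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The block product (BP) iteration is studied with a parameter β that varies from step to step. The (1,1) block is symmetric positive definite, the (2,2) block $D$ is symmetric positive semidefinite, the constraint matrix has full rank, and inner systems are solved exactly. Since $D$ need not commute with the Schur complement, the error is not a polynomial in one matrix. We prove that $k$ Chebyshev parameters nevertheless give the exact Chebyshev bound in the energy norm, for every $D$, if their angles form a suitable arithmetic progression. Conversely, the $\varphi(2k)$ cycles of this form, where $\varphi$ is Euler's function, are the only worst-case optimal cycles of $k$ positive parameters. The classical Lebedev–Finogenov ordering of eight parameters can make the iteration diverge. For sufficiently long optimal cycles built from Fibonacci numbers, intermediate error growth is bounded by a polynomial in $k$, uniformly in $D$.

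*Key words:* saddle point problems, block product iteration, optimal parameters, Chebyshev polynomials, noncommuting matrices

*MSC:* 65F10, 15A60, 41A50

## 1. Introduction

We are concerned with the linear system

$$\begin{bmatrix}A&B^T\\-B&D\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},\tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite, $B\in\mathbb R^{m\times n}$, and $D$ is symmetric. We put $S=BA^{-1}B^T$ and assume

$$\mu I\preceq S\preceq LI,\qquad D\succeq\delta I,\qquad 0<\mu<L,\quad\delta\ge0.\tag{1.2}$$

No upper bound on $D$ is imposed. Let $T_k$ be the Chebyshev polynomial of degree $k$, and let

$$\kappa=\frac{L+\delta}{\mu+\delta},\qquad \xi=\frac{\kappa+1}{\kappa-1},\qquad\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Liao, Zhang and Zhu [10] introduced the preconditioner

$$\mathscr P_{\rm BP}(\alpha,\beta)=\begin{bmatrix}A&0\\-B&I\end{bmatrix}\begin{bmatrix}I&\frac1\alpha B^T\\0&\beta I+D\end{bmatrix}$$

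and the associated splitting iteration. Their quasi-optimal value $\beta=(L+\mu)/2$ gives a convergence factor of at most $(L-\mu)/(L+\mu)$. Thus the best parameter for $D=0$ keeps its guarantee for every $D$. When $D$ is diagonal, changing $\beta$ costs almost nothing. This leads to our question: *does the best cycle of $k$ parameters for $D=0$ also keep its guarantee for every $D$?*

For $D=0$ the iteration is Richardson's method, and the best cycle consists of Young's Chebyshev parameters [15]. Their order is then irrelevant in exact arithmetic. Special orders serve to control rounding errors, such as the Lebedev–Finogenov order [9] and the modular orders described in [13]. Golden-ratio step sequences were used in [12].

For general $D$, the error is multiplied by noncommuting factors $(\beta_jI+D)^{-1}(\beta_jI-S)$, and the scalar theory does not apply. This obstacle is familiar from alternating direction methods [3, 14]. The factors are proximal gradient steps of length $1/\beta_j$. To our knowledge, the best bound available by varying these lengths alone is $O((L/\mu)^{0.7865}\log(1/\varepsilon))$ steps, due to Bok and Altschuler [4]. They also point out that two Chebyshev steps need not contract when a general proximal map is inserted. On general smooth strongly convex functions, predetermined nonnegative steps cannot improve their exponent [11].

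We show that the answer depends on the order of the parameters, and we determine all the correct orders. The bound

$$\|(\beta_kI+D)^{-1}(\beta_kI-S)\cdots(\beta_1I+D)^{-1}(\beta_1I-S)\|_{S+D}\le\frac1{T_k(\xi)}=\frac{2\gamma^k}{1+\gamma^{2k}}\tag{1.3}$$

holds for all pairs satisfying (1.2), of all sizes, if and only if the positive parameters are

$$\beta_j=\frac{L+\mu}2-\frac{L-\mu}2\cos\frac{(2j-1)p\pi}{2k},\qquad j=1,\dots,k,\tag{1.4}$$

for an integer $1\le p<2k$ coprime to $2k$. We call these cycles *arithmetic*. They reduce the above exponent to $1/2$ for (1.1), with the best possible constant.

Section 2 describes the method, and Section 3 proves (1.3). Section 4 proves the converse and bounds the intermediate errors. Examples and conclusions follow in Sections 5 and 6.

## 2. The cyclic block product iteration

One step of the splitting iteration with $\mathscr P_{\rm BP}(\alpha,\beta_j)$ takes the following form.

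**Algorithm 2.1.** *Given $\alpha>0$ and positive $\beta_1,\dots,\beta_k$, repeated periodically:*

**(1)** *solve $A\tilde x^j=f-B^Ty^{j-1}$;*

**(2)** *solve $(\beta_jI+D)y^j=\beta_jy^{j-1}+B\tilde x^j+g$;*

**(3)** *set $x^j=\tilde x^j-\frac1\alpha B^T(y^j-y^{j-1})$.*

Let $(x^*,y^*)$ solve (1.1). Subtraction gives

$$y^j-y^*=G_j(y^{j-1}-y^*),\qquad G_j=(\beta_jI+D)^{-1}(\beta_jI-S).$$

We write $\|y\|_H^2=y^TH y$ and use the same symbol for the induced matrix norm. The norm in (1.3) measures both unknowns, since

$$\|y^j-y^*\|_{S+D}^2=\|\tilde x^{j+1}-x^*\|_A^2+\|y^j-y^*\|_D^2.$$

We normalize by

$$X=\frac{(L+\mu)I-2S}{L-\mu},\qquad Y=\frac{(L+\mu)I+2D}{L-\mu},\qquad z_j=\frac{L+\mu-2\beta_j}{L-\mu}.$$

Then (1.2) becomes

$$-I\preceq X\preceq I,\qquad Y\succeq\xi I.\tag{2.1}$$

Every real symmetric pair satisfying (2.1) comes from a system (1.1), with $A=I$ and $B=S^{1/2}$. Moreover, $G_j=G(z_j)$, where $G(z)=(Y-zI)^{-1}(X-zI)$. The matrix $H=Y-X$ is a positive multiple of $S+D$. Define

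$$F(z)=H^{1/2}G(z)H^{-1/2}=I-H^{1/2}(Y-zI)^{-1}H^{1/2},\qquad\Pi=F(z_k)\cdots F(z_1).$$

The left side of (1.3) equals $\|\Pi\|_2$.

Clearly $F(z)^T=F(z)$ and $F(\bar z)=F(z)^*$. For real $z<\xi$, the matrix $F(z)$ is similar to $(Y-zI)^{-1/2}(X-zI)(Y-zI)^{-1/2}$. Hence

$$F(z)\succeq0\quad(z\le-1),\qquad F(1)\preceq0,\qquad F(z)\prec0\quad(1<z<\xi).\tag{2.2}$$

## 3. Convergence analysis of the cyclic BP iteration

In this section the cycle is arithmetic. Put $N=2k$, $\theta=p\pi/k$ and $q=e^{\mathrm i\theta}$. Then $q$ is a primitive $N$th root of unity, and $z_j=\cos((j-\frac12)\theta)$. We introduce a complex phase $\psi$ and set

$$M(\psi)=F(\cos(\psi+(N-1)\theta))\cdots F(\cos(\psi+\theta))F(\cos\psi),\qquad t=\cos N\psi.$$

At $\psi=\theta/2$ the nodes are $z_1,\dots,z_k,z_k,\dots,z_1$, and $p$ is odd. Therefore

$$M(\theta/2)=\Pi^T\Pi,\qquad t=-1.\tag{3.1}$$

We shall construct a polynomial in $t$ and locate all its zeros using imaginary phases, so that none can lie at $t=-1$. The dependence on $t$ alone is analogous to Chambers' formula [5], and complex phases are a standard tool for quasi-periodic matrix products [2, 7].

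**Lemma 3.1.** *For real $\sigma$ and $\tau$, the expression*

$$\chi(t)=\det(T_N(Y)-tI)\,\det\big((\sigma-t)I-(\tau-t)M(\psi)\big)$$

*is a polynomial in $t$ of degree at most $m$.*

*Proof.* Let $\zeta=e^{\mathrm i\psi}$ and $w_j=\cos(\psi+(j-1)\theta)$. Consider the block matrix that maps $(u_1,\dots,u_N)$, with $u_0=u_N$, to the vectors

$$(Y-w_jI)u_j-(X-w_jI)u_{j-1}\quad(1\le j<N),$$

$$(\sigma-t)(Y-w_NI)u_N-(\tau-t)(X-w_NI)u_{N-1}.$$

Block elimination and the identity $\prod_j(z-w_j)=2^{1-N}(T_N(z)-t)$ show that its determinant is $2^{(1-N)m}\chi$. Hence $\chi$ is a Laurent polynomial in $\zeta$.

The matrix $M(\psi+\theta)$ is a cyclic rearrangement of the product $M(\psi)$, and $M(-\psi)^T=M(\psi+\theta)$. So $\chi$ is invariant under $\zeta\mapsto q\zeta$ and $\zeta\mapsto1/\zeta$. It is therefore a polynomial in $t=(\zeta^N+\zeta^{-N})/2$.

Both $F(\cos\psi)$ and $M(\psi)$ are analytic at $\zeta=0$, with value $I$. Let $C\zeta^r$ be the first nonzero term of $M-I$. The identity

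$$(M(\psi+\theta)-I)F(\cos\psi)=F(\cos\psi)(M(\psi)-I)$$

gives $q^rC=C$, so $r\ge N$. Thus $M-I=O(1/t)$ as $\zeta\to0$, and

$$(\sigma-t)I-(\tau-t)M=(\sigma-\tau)I-(\tau-t)(M-I)$$

stays bounded. Consequently $\chi(t)=O(|t|^m)$. □

**Lemma 3.2.** *If $s\ge0$ and $\cosh s<\xi$, then the eigenvalues of $M(\mathrm is)$ are real and nonpositive. If also $s>0$, then $M(\mathrm is)$ is diagonalizable.*

*Proof.* The nodes $\cos(\mathrm is+j\theta)$ and $\cos(\mathrm is+(N-j)\theta)$ are complex conjugates. They are nonreal when $s>0$ and $0<j<k$. The nodes for $j=0$ and $j=k$ are $\cosh s$ and $-\cosh s$. So all factors are defined, and

$$M(\mathrm is)=\big[W^*F(-\cosh s)W\big]F(\cosh s),$$

where $W$ is the product of the factors with $0<j<k$. By (2.2), this is a positive semidefinite matrix times a negative semidefinite one. For $s>0$ the latter is definite, so the product is similar to a Hermitian matrix. □

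**Theorem 3.3.** *Under (1.2), every arithmetic cycle satisfies (1.3).*

*Proof.* Fix $1<\xi_0<\xi$, put $\tau=T_N(\xi_0)$, and take any $\sigma\in(1,\tau)$. For $t=\cosh Ns\in[1,\tau]$ with $s\ge 0$, let $\lambda_1(t)\le\dots\le\lambda_m(t)\le0$ be the eigenvalues of $M(\mathrm is)$. They are continuous in $t$, and

$$\chi(t)=\det(T_N(Y)-tI)\prod_{i=1}^m h_i(t),\qquad h_i(t)=\sigma-t-(\tau-t)\lambda_i(t).$$

Since $h_i(1)>0>h_i(\tau)$, each $h_i$ has a zero in $(1,\tau)$.

Suppose that $r$ of the $h_i$ vanish at the same point $t_0\in(1,\tau)$. The matrix $(\sigma-t)I-(\tau-t)M(\mathrm is)$ is analytic in $t$ near $t_0$. By Lemma 3.2 its nullity at $t_0$ is at least $r$, so $\chi$ vanishes there to order at least $r$. Thus $\chi$ has at least $m$ zeros in $(1,\tau)$, counted with multiplicity. Also $\chi(\tau)\ne0$.

By Lemma 3.1 there are no other zeros, and in particular $\chi(-1)\ne0$. By (3.1), $(\sigma+1)/(\tau+1)$ is not an eigenvalue of $\Pi^T\Pi$. Since $\sigma$ was arbitrary,

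$$\|\Pi\|_2^2\notin\Big(\frac2{\tau+1},\,1\Big).\tag{3.2}$$

Now replace $Y$ by $Y+dI$ with $d\ge0$. Condition (2.1) is preserved, and so is (3.2). The norm $\|\Pi\|_2$ is continuous in $d$. It tends to zero as $d\to\infty$, because $\|F(z_j)\|_2$ is the spectral radius of $G(z_j)$, which is at most $2/d$. The norm cannot cross the gap (3.2). Hence, at $d=0$,

$$\|\Pi\|_2^2\le\frac2{T_{2k}(\xi_0)+1}=\frac1{T_k(\xi_0)^2}.$$

Letting $\xi_0\uparrow\xi$ finishes the proof. □

**Corollary 3.4.** *Under (1.2), Algorithm 2.1 with an arithmetic cycle converges for every $\alpha>0$. For $0<\varepsilon<1$, one cycle of length $k\ge\frac12\sqrt\kappa\log(2/\varepsilon)$ reduces $\|y-y^*\|_{S+D}$ to at most $\varepsilon$ times its initial value.*

*Proof.* Use (1.3) and $\gamma\le e^{-2/\sqrt\kappa}$. □

**Remark 3.5.** The case $k=1$, $\delta=0$ is the bound of [10, Theorem 3.3]. The factor $1/T_k(\xi)$ can also be reached by fixing $\beta\in[\mu,L]$ and adding Chebyshev semi-iteration [6] or conjugate gradients. These change the recurrence, and they use either $\delta$ or inner products. The parameters (1.4) leave the BP step unchanged and contain no information about $D$.

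## 4. Properties of the optimal cycles

For a sequence $(z_j)_{j\in\mathbb Z}$, define rational functions by $\pi_0=1$ and $\pi_j(z)=(z-z_j)\pi_{j-1}(z)$ for all $j\in\mathbb Z$.

### 4.1. Uniqueness

We test a cycle on problems in which $D$ has one very large eigenvalue.

**Lemma 4.1.** *Let $(z_j)\subset(-1,1)$ have period $N$, and allow any $\xi\ge1$. Let $E=\operatorname{diag}(e_a)$ have entries in $(-1,1)$, with $\pi_N(E)=\lambda_0\pi_N(\xi)I$ and $\lambda_0\neq0$. Put*

$$K^{(r)}_{ab}=\sum_{j\bmod N}\frac{\pi_{j-r}(e_b)}{\pi_j(e_a)},\qquad X=\begin{bmatrix}E&v\mathbf 1\\v\mathbf 1^T&0\end{bmatrix},\qquad Y=\begin{bmatrix}\xi I&0\\0&1/\epsilon\end{bmatrix},$$

*where $\mathbf 1$ is the vector of ones and $v>0$ is so small that $\|X\|_2\le1$. For each eigenvalue $\nu$ of $K^{(2)}(\xi I-E)+K^{(1)}$, the product $G_N\cdots G_1$ has an eigenvalue*

$$\lambda_0\big(1+\epsilon v^2\nu+o(\epsilon)\big),\qquad\epsilon\downarrow0.$$

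*Proof.* We have $G_j=G_j^0+\epsilon G_j^1+O(\epsilon^2)$, where

$$G_j^0=\frac1{\xi-z_j}\begin{bmatrix}E-z_jI&v\mathbf 1\\0&0\end{bmatrix},\qquad G_j^1=\begin{bmatrix}0&0\\v\mathbf 1^T&-z_j\end{bmatrix}.$$

Define

$$V_j=\frac1{\pi_j(\xi)}\begin{bmatrix}\pi_j(E)\\0\end{bmatrix},\qquad W_j=\pi_j(\xi)\begin{bmatrix}\pi_j(E)^{-1}&v\,\pi_{j+1}(E)^{-1}\mathbf 1\end{bmatrix}.$$

Then $G_j^0V_{j-1}=V_j$ and $W_jG_j^0=W_{j-1}$. Also $V_N=\lambda_0V_0$, $W_0=\lambda_0W_N$ and $W_0V_0=I$. So $\lambda_0$ is a semisimple eigenvalue of the unperturbed product, whose one remaining eigenvalue is zero.

By first-order perturbation theory [8, Chapter II, §2.3], the first-order corrections to $\lambda_0$ are the eigenvalues of $\lambda_0\sum_{j=1}^NW_jG_j^1V_{j-1}$. This matrix has entries

$$\lambda_0v^2\sum_{j=1}^N(\xi-z_j)\frac{\pi_{j-1}(e_b)}{\pi_{j+1}(e_a)}.$$

Writing $\xi-z_j=(\xi-e_b)+(e_b-z_j)$ gives the result. □

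In the next two lemmas, $k\ge3$ and $z_1,\dots,z_k$ are the zeros of $T_k$ in some order. We extend them by $z_{1-j}=z_j$ and $z_{j+2k}=z_j$, so that

$$\pi_k=2^{1-k}T_k,\qquad\pi_{-j}=1/\pi_j,\qquad\pi_{j+2k}=\pi_k^2\pi_j.$$

Let $e_a=\cos(a\pi/k)$ for $0\le a\le k$, and let $P_j=(z_j,z_{j+1})\in\mathbb R^2$. The $2k$ points $P_j$ in one period are distinct, and $P_{-j}$ is $P_j$ with its coordinates exchanged.

**Lemma 4.2.** *Suppose that (1.3) holds for all pairs satisfying (1.2). If a finite sum $\sum c_j\pi_j$ vanishes at $e_0,\dots,e_k$, then $\sum c_j\ell(P_j)\pi_{j-1}$ vanishes at $e_1,\dots,e_{k-1}$ for every affine function $\ell$ on $\mathbb R^2$.*

*Proof.* Take $N=2k$. First,

$$K^{(1)}_{ab}=0\qquad(0<a<k,\ 0\le b\le k).\tag{4.1}$$

For $a=b$ the sum is $2T_k'(e_a)/T_k(e_a)=0$. For $a\ne b$ it telescopes, since

$$(e_b-e_a)\frac{\pi_{j-1}(e_b)}{\pi_j(e_a)}=\frac{\pi_j(e_b)}{\pi_j(e_a)}-\frac{\pi_{j-1}(e_b)}{\pi_{j-1}(e_a)}.$$

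Apply Lemma 4.1 with $E=\operatorname{diag}(e_1,\dots,e_{k-1})$ and $\lambda_0=T_k(\xi)^{-2}$. The product $G_{2k}\cdots G_1$ is similar to $\Pi^T\Pi$, so its eigenvalues are at most $\lambda_0$. The substitution $j\mapsto2-j$ shows that $K^{(2)}$ is symmetric. Since $\xi I-E\succ0$, we conclude that $K^{(2)}\preceq0$.

Its diagonal entries are $R(e_a)$, where

$$R(z)=\sum_{j\bmod2k}\frac1{(z-z_j)(z-z_{j-1})}.\tag{4.2}$$

The function $RT_k/T_k'$ behaves like $2/z$ at infinity. It has residue $1$ at each of $z_1$ and $z_k$, and it is regular at the other $z_j$. By the Chebyshev differential equation, its residue at $e_a$, $0<a<k$, is $-(1-e_a^2)R(e_a)/k^2$. The residue theorem gives

$$\sum_{a=1}^{k-1}(1-e_a^2)K^{(2)}_{aa}=0.$$

Together with $K^{(2)}\preceq0$, this forces $K^{(2)}=0$.

Now consider the $2k$-dimensional space of sequences with $u_{j+2k}=4^{1-k}u_j$. On it, the $k-1$ functionals

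$$u\mapsto\sum_{j\bmod2k}u_{j-1}\pi_{-j}(e_a),\qquad0<a<k,$$

are independent, by polynomial interpolation. Their common kernel $\mathcal V$ therefore has dimension $k+1$. By (4.1), it is spanned by the $k+1$ independent sequences $(\pi_j(e_b))_j$, $0\le b\le k$. In particular, $\mathcal V$ is invariant under the map $(Ju)_j=u_{j+1}+z_{j+1}u_j$, for which these sequences are eigenvectors.

Fix $0<b<k$ and put $u_j=\pi_{j-1}(e_b)$. Then $u\in\mathcal V$, because $K^{(2)}=0$. Moreover,

$$z_ju_j=e_bu_j-\pi_j(e_b),\qquad z_{j+1}u_j=(Ju)_j-\pi_j(e_b).$$

Hence $(\ell(P_j)u_j)_j\in\mathcal V$ for every affine $\ell$. By hypothesis, the coefficients $c_j$ annihilate $\mathcal V$. □

**Lemma 4.3.** *Under the assumptions of Lemma 4.2, the cycle is arithmetic.*

*Proof.* We show that the points $P_j$ lie on a conic, following Steiner's construction of a conic from two pencils of lines. Put $U=\prod_{a=1}^{k-1}(z-e_a)$ and

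$$\Omega=(z^2-1)U=2^{1-k}(zT_k-T_{k-1})=\sum_{j=0}^{k+1}c_j\pi_j.$$

Then $c_{k+1}=1$, $c_k=z_k$, $c_{k-1}=-\frac12$ and $c_0=\Omega(z_1)\ne0$.

For $j\ge0$, the function $\tilde\pi_j=(z-z_1)\pi_{j-1}$ is a monic polynomial of degree $j$. Coefficients in this basis obey

$$[zQ]_j=[Q]_{j-1}+z_j[Q]_j.\tag{4.3}$$

By Lemma 4.2, the linear map

$$\Lambda\ell=\sum_{j=0}^{k+1}c_j\ell(P_j)\tilde\pi_j$$

sends affine functions into $\operatorname{span}\{U,zU,z^2U\}$.

*Step 1: $\Lambda$ is bijective.* Suppose $\Lambda\ell=0$ with $\ell\ne0$. Then $\ell$ vanishes at $P_{k-1}$, $P_{k+1}$ and $P_0$. The first two points show that $\ell(u,w)$ is a multiple of $u+w-z_{k-1}-z_k$. Thus $\ell(P_k)\ne0$, which forces $z_k=c_k=0$. Then $\ell(P_0)=0$ gives $z_{k-1}=2z_1$.

Now $2z_1$ is a sum of two roots of unity. So $z_{k-1}$ is a nonzero algebraic integer, while all its conjugates are zeros of $T_k$ and lie in $(-1,1)$. This is impossible. Hence $\Lambda$ is injective, and both spaces have dimension three.

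*Step 2: no $c_j$ is zero.* The affine functions $\ell_0=\Lambda^{-1}U$ and $\ell_1=\Lambda^{-1}(zU)$ are independent. By degree, both vanish at $P_{k+1}$, so they have no other common zero.

Suppose that $c_j=0$ and $c_{j-1}\ne0$ for some $1\le j\le k$. Then $[U]_j=[zU]_j=[z^2U]_j=0$. By (4.3), $[U]_{j-1}=[zU]_{j-1}=0$. So $P_{j-1}\ne P_{k+1}$ is a common zero of $\ell_0$ and $\ell_1$, a contradiction.

*Step 3: the conic.* Write $\Omega/(z-z_1)=\sum_{j=-1}^kc'_j\pi_j$, where $c'_k=1$, and put $c'_{k+1}=0$. Let $\ell$ vanish at $P_{-1}$. By Lemma 4.2, $\sum_{j=0}^kc_j'\ell(P_j)\tilde\pi_j$ is a multiple of $U$ of degree at most $k$. By Step 1 there is an affine function $\ell^\sharp$ with

$$c_j'\ell(P_j)=c_j\ell^\sharp(P_j),\qquad0\le j\le k+1.\tag{4.4}$$

Take two independent affine functions $\ell,\hat\ell$ vanishing at $P_{-1}$, and set $C=\ell\hat\ell^\sharp-\hat\ell\ell^\sharp$. By (4.4) and Step 2, $C$ vanishes at $P_{-1},\dots,P_{k+1}$.

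The polynomial $C$ is not zero. Otherwise $(\ell^\sharp,\hat\ell^\sharp)=\lambda(\ell,\hat\ell)$ for a constant $\lambda$, and (4.4) gives $c'_j=\lambda c_j$ for $j=k,k+1$. This contradicts $c'_{k+1}=0$, $c_{k+1}=1$ and $c'_k=1$.

*Step 4: $C$ is symmetric.* The difference $C(u,w)-C(w,u)$ has the form $(u-w)(a+b(u+w))$, and it vanishes at $P_1$ and $P_{k-1}$. If it is not zero, then $z_1+z_2=z_{k-1}+z_k$. The line $u+w=z_1+z_2$ then contains the four distinct points $P_{\pm1},P_{k\pm1}$, so it is a component of $C$. It misses $P_0$ and $P_k$, so the other component is $u=w$. But $P_2=(z_2,z_3)$ lies on neither line, a contradiction.

*Step 5: the recurrence.* We now have

$$C=a(u^2+w^2)+buw+c(u+w)+d,$$

and by symmetry $C$ vanishes at every $P_j$. Subtract $C(z_j,z_{j-1})=0$ from $C(z_j,z_{j+1})=0$ and divide by $z_{j+1}-z_{j-1}\ne0$. This gives

$$a(z_{j+1}+z_{j-1})+bz_j+c=0.$$

Summing over a period gives $c=0$, and then $C\ne0$ implies $a\ne0$.

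A nonconstant periodic solution with $z_0=z_1$ has the form $z_j=r\cos((j-\frac12)\theta)$ with $0<\theta<\pi$. The least period is $2k$, so $\theta=p\pi/k$ with $\gcd(p,2k)=1$. These cosines run through the zeros of $T_k$, so $r=\pm1$. Replacing $p$ by $2k-p$ changes the sign, and (1.4) follows. □

**Theorem 4.4.** *Fix $\mu,L,\delta$ as in (1.2), and let $\beta_1,\dots,\beta_k>0$. The supremum of $\|G_k\cdots G_1\|_{S+D}$ over all pairs satisfying (1.2), of all sizes, is at least $1/T_k(\xi)$. Equality holds exactly for the $\varphi(2k)$ arithmetic cycles.*

*Proof.* Taking $m=1$ and $D=\delta$ bounds the supremum below by $\max_{[-1,1]}|\pi_k|/\pi_k(\xi)$. By Chebyshev's extremal theorem, this is at least $1/T_k(\xi)$, with equality only if the $z_j$ are the zeros of $T_k$.

For $k\le2$, every order of these zeros is arithmetic. For $k\ge3$, Lemma 4.3 gives necessity. Theorem 3.3 gives sufficiency. Finally, distinct values of $p$ give distinct values of $\beta_1$. □

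### 4.2. Intermediate errors

A small error at the end of a cycle does not exclude large errors within it. We bound these by applying the end-of-cycle estimate to an enlarged nonsymmetric problem. Let $\mathcal E_s$ be the filled ellipse with foci $\pm1$ and semi-axes $\cosh s$ and $\sinh s$.

**Lemma 4.5.** *Let the cycle be arithmetic and $Y\succeq\xi I$. If $X$ is any complex matrix with field of values in $\mathcal E_s$, $s>0$, then*

$$\|G_k\cdots G_1\|_{Y+I}\le\sqrt\kappa\,e^{ks}/T_k(\xi).$$

*Proof.* Theorem 3.3 extends to complex Hermitian matrices by separating real and imaginary parts. For a Hermitian contraction $X$ we have $H\preceq Y+I\preceq\kappa H$. So the product has norm at most $\sqrt\kappa/T_k(\xi)$ in that case.

In general, write $X=\cosh s\,X_1+\mathrm i\sinh s\,X_2$ with $X_1,X_2$ Hermitian. Then $X(\psi)=\cos\psi\,X_1+\sin\psi\,X_2$ is a Hermitian contraction for real $\psi$, and $X(\mathrm is)=X$. The product formed with $X(\psi)$, multiplied by $e^{\mathrm ik\psi}$, is a polynomial in $e^{\mathrm i\psi}$. The maximum principle gives the claim. □

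Put

$$Q_r=\prod_{j=1}^r|1-q^j|,\qquad\Sigma=\max_{0\le r<2k}Q_r.$$

**Theorem 4.6.** *Assume (1.2), and take an arithmetic cycle with $k\ge\sqrt\kappa/2$. With an absolute constant $C$,*

$$\|G_j\cdots G_i\|_2\le C\,\Sigma^{19}\gamma^{\,j-i+1},\qquad1\le i\le j\le k.$$

*If $2k$ is a Fibonacci number and $p$ is the preceding one, then $C\Sigma^{19}\le C'k^{c}$ with absolute constants $C'$ and $c$.*

*Proof.* Let $N=2k$. From $Q_rQ_{N-1-r}=N$ we get $Q_r\ge N/\Sigma$ and $\Sigma\ge N$. For $|\zeta|\le1$ and $r<N$, the $q$-binomial theorem gives

$$\prod_{l=0}^{r-1}|1-\zeta q^l|\le\sum_{l=0}^r\frac{Q_r}{Q_lQ_{r-l}}\le\frac{\Sigma^3}N.$$

The product over a full period is $|1-\zeta^N|$. Hence, for $|\zeta|\le e^{-1/k}$ and $1\le r\le k$, division by the complementary product gives the lower bound $k/\Sigma^3$. For $z=(\zeta+\zeta^{-1})/2$ we have

$$2(z-\cos\psi)=\zeta^{-1}(1-\zeta e^{\mathrm i\psi})(1-\zeta e^{-\mathrm i\psi}).$$

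So any $r$ consecutive nodes, $1\le r\le k$, satisfy

$$\prod|z-z_l|\ge(2|\zeta|)^{-r}k^2\Sigma^{-6}.\tag{4.5}$$

This applies on $\partial\mathcal E_{1/k}$. It also applies at $z=\xi$, where $\zeta=\gamma\le e^{-1/k}$.

For $u,w\in\partial\mathcal E_{1/k}$, consider

$$\mathbf X=\begin{bmatrix}uI&0&0\\k^{-2}I&X&0\\0&k^{-2}I&wI\end{bmatrix},\qquad\mathbf Y=\operatorname{diag}(\xi I,Y,\xi I).$$

The field of values of $\mathbf X$ is within $k^{-2}$ of $\mathcal E_{1/k}$. It lies in $\mathcal E_{2/k}$, because the distance between the two boundaries is $\cosh(2/k)-\cosh(1/k)>k^{-2}$. By Lemma 4.5, the $(3,1)$ block $Z(u,w)$ of the cycle product satisfies

$$\|Z(u,w)\|_2\le e^2\sqrt\kappa/T_k(\xi).$$

Multiplying out, with $Z_{ij}=G_j\cdots G_{i+1}(Y-z_iI)^{-1}$, we find

$$Z(u,w)=\frac1{k^4}\sum_{1\le i\le j<k}\pi_{i-1}(u)\frac{\pi_k(w)}{\pi_{j+1}(w)}\cdot\frac{\pi_j(\xi)}{\pi_k(\xi)\pi_{i-1}(\xi)}\,Z_{ij}.$$

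Divide by $\pi_i(u)\pi_k(w)/\pi_j(w)$ and integrate in both variables over $\partial\mathcal E_{1/k}$. Only the term $(i,j)$ survives. Indeed, in at least one variable, every other term is a polynomial or decays quadratically at infinity, and all poles are inside the contour. Three applications of (4.5), with $\pi_k=2^{1-k}T_k$, give

$$\|Z_{ij}\|_2\le4e^2\cosh^2(1)\,\sqrt\kappa\,k^{-2}\Sigma^{18}\gamma^{\,j-i+1}.$$

For $j<k$, use $G_j\cdots G_i=Z_{ij}(X-z_iI)$ and $\|X-z_iI\|_2\le2$. For $j=k$, use in addition

$$\|G_k\|_2\le\frac2{\xi-1}=\frac{4\gamma}{(1-\gamma)^2}\le16k^2\gamma.$$

Since $\sqrt\kappa\le2k\le\Sigma$, the first assertion follows.

Aistleitner and Borda [1, Theorem 1] proved that if $p/N$ is the $\nu$th convergent of a fixed quadratic irrational, then $\log\Sigma=K\nu+O(1)$ for a constant $K$. Ratios of consecutive Fibonacci numbers are the convergents of $(\sqrt5-1)/2$, and $\nu=O(\log N)$. This proves the second assertion. □

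The exponent in Theorem 4.6 has not been optimized. The bound is independent of $m$ and of the size of $D$.

## 5. Examples

We number the Chebyshev parameters in increasing order.

**Example 1.** For $k=3$, only the orders $(1,2,3)$ and $(3,2,1)$ are optimal. For $(2,1,3)$, formula (4.2) gives $R(-\frac12)=6\sqrt3>0$. Lemma 4.1 with $N=6$ and $E=-\frac12$ then gives a problem with $m=2$ that violates (1.3).

For $k=4$, exactly four of the 24 orders are optimal:

$$(1,2,3,4),\qquad(2,4,1,3),\qquad(3,1,4,2),\qquad(4,3,2,1).$$

**Example 2.** The Lebedev–Finogenov order for $k=8$ is $(1,8,4,5,2,7,3,6)$. With $c_i=\cos(i\pi/16)$, its nodes are

$$c_1,\,-c_1,\,c_7,\,-c_7,\,c_3,\,-c_3,\,c_5,\,-c_5.$$

Repeat them with period $N=8$ and apply Lemma 4.1 with $E=c_2$. Here $\lambda_0=-1/T_8(\xi)$, and $K^{(1)}=0$ because $T_8'(c_2)=0$. For the same reason, the four terms $1/(c_2^2-c_i^2)$ of $K^{(2)}$ sum to zero. The remaining terms give

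$$\begin{aligned}K^{(2)}&=\frac1{(c_2+c_1)(c_2-c_7)}+\frac1{(c_2+c_7)(c_2-c_3)}+\frac1{(c_2+c_3)(c_2-c_5)}+\frac1{(c_2+c_5)(c_2-c_1)}\\&>0.72+9.67+1.54-11.88>0.\end{aligned}$$

So at $\xi=1$, the product $G_8\cdots G_1$ has spectral radius greater than one for some small $\epsilon>0$. By continuity, this persists for $\xi$ slightly greater than one.

Thus, for every sufficiently large $\kappa$, there is a system satisfying (1.2), with $m=n=2$ and diagonal $D$, on which this cycle diverges in exact arithmetic. By Theorem 3.3, the same eight parameters in increasing order converge on every system satisfying (1.2).

## 6. Conclusions

We have determined all worst-case optimal parameter cycles, in the energy norm, for the BP iteration with exact inner solves under (1.2). They are the Chebyshev parameters in the arithmetic orders (1.4), and they attain the scalar Chebyshev bound without any commutativity between $S$ and $D$. Fibonacci cycles with $k\ge\sqrt\kappa/2$ also have polynomially bounded intermediate growth. The proofs use only the pair $(S,D)$, so the results apply equally to the proximal gradient method for two quadratics whose Hessians satisfy (1.2). Inexact solves with $A$ are not covered by this analysis.

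## References

[1] C. Aistleitner, B. Borda, Quantum invariants of hyperbolic knots and extreme values of trigonometric products, arXiv:2006.08578.

[2] A. Avila, Global theory of one-frequency Schrödinger operators, Acta Math. 215 (2015) 1–54.

[3] G. Birkhoff, R.S. Varga, Implicit alternating direction methods, Trans. Amer. Math. Soc. 92 (1959) 13–24.

[4] J. Bok, J.M. Altschuler, Accelerating proximal gradient descent via silver stepsizes, Conference on Learning Theory, 2025, arXiv:2412.05497.

[5] W.G. Chambers, Linear-network model for magnetic breakdown in two dimensions, Phys. Rev. 140 (1965) A135–A143.

[6] G.H. Golub, R.S. Varga, Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Numer. Math. 3 (1961) 147–168.

[7] M.R. Herman, Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2, Comment. Math. Helv. 58 (1983) 453–502.

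[8] T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, 1976.

[9] V.I. Lebedev, S.A. Finogenov, Ordering of the iterative parameters in the cyclical Chebyshev iterative method, USSR Comput. Math. Math. Phys. 11 (2) (1971) 155–170.

[10] L.-D. Liao, G.-F. Zhang, M.-Z. Zhu, A block product preconditioner for saddle point problems, J. Comput. Appl. Math., doi:10.1016/j.cam.2018.11.026.

[11] K. Liu, Y. Ye, Silver rate is (almost) optimal for gradient descent: the strongly convex case, arXiv:2609.26873.

[12] L. Pronzato, A. Zhigljavsky, Gradient algorithms for quadratic optimization with fast convergence rates, Comput. Optim. Appl. 50 (2011) 597–617.

[13] J. Weickert, S. Grewenig, C. Schroers, A. Bruhn, Cyclic schemes for PDE-based image analysis, Int. J. Comput. Vis. 118 (2016) 275–299.

[14] O.B. Widlund, On the rate of convergence of an alternating direction implicit method in a noncommutative case, Math. Comp. 20 (1966) 500–515.

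[15] D. Young, On Richardson's method for solving linear systems with positive definite matrices, J. Math. and Phys. 32 (1953) 243–255.
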